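# Number of surcharges paid by a Pareto optimal solution to a vector integer programming problem with fixed surcharges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a problem with $m\ge2$ criteria with fixed surcharges on the finite set of nonnegative integer solutions of $r$ linear equations whose integer columns have $l_1$ norm at most $\Delta$. The unit costs are nonnegative, and every surcharge is positive and at least $\delta$ times the corresponding unit cost. For fixed $m\ge 2$ and $\Delta\ge2$, the largest possible number of positive components of a Pareto optimal solution is shown to have exact order
$$r^2+r\,\frac{L^{m-1}}{(\log L)^{m-2}},\qquad L=\log(4+1/\delta),$$
uniformly in $r$ and $\delta$. For positive costs, nonnegative surcharges and $\delta\le 1/(r\log 2\Delta)$, the second term alone is the exact order for solutions whose relative stability radius is at least $\delta$. In the first class of problems, with $m,r,\Delta,\delta$ fixed, the usual stability radius in the $l_1$ metric is computable in polynomial time. In the $l_\infty$ metric it is NP-hard to compute already for $m=2$, $r=\Delta=1$, $\delta=1/4$.

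**AMS Mathematics Subject Classification:** 90C10, 90C29, 90C31.

**Keywords and phrases:** vector integer programming problem, fixed surcharges, Pareto set, support of a solution, stability radius.

## 1 Introduction

Fixed surcharges appear in models of production, transport and design whenever starting an activity has a price of its own. They favour plans that use few activities. Emelichev, Karelkina and Kuzmin [1] studied the vector integer problem with such criteria and found formulas for the stability radius of an efficient solution in the $l_1$ and $l_\infty$ metrics. Here we ask *how many surcharges an efficient solution can pay*, and how this number restricts its stability.

For one criterion the answer is known. The continuous problem with $r$ equations has an optimum at a vertex [2], hence with at most $r$ positive components. For integer linear problems, support bounds were found by Eisenbrand and Shmonin [3] and made independent of the objective by Aliev et al. [4]. If the columns have $l_1$ norm at most $\Delta$, the exact order is $r\log2\Delta$ (Berndt et al. [5]). The bounds of [4, 5] extend to nonnegative surcharges by concavity.

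With several criteria an efficient solution need not be a vertex of the integer hull. One can append integer cost rows to the constraints and argue as in [3], but the resulting bound grows with the bit length of the costs. The closest approximate results known to us are those of Kuhlmann, Oertel and Weismantel [6] on sparse approximation in semigroups. In dimension two and higher their estimates depend on determinants of the generators. Moreover, they measure the error in one fixed norm. In our problem the error in each criterion must be covered by the surcharges of the variables that vanish, and these may be arbitrarily small compared with the other costs.

The purpose of this paper is to obtain a bound that is independent of the number of variables, of the right-hand side and of the size of the costs. We assume that the costs are nonnegative and that the surcharges are positive and at least $\delta$ times the costs. For fixed $m\ge2$ and $\Delta\ge2$ the bound is exact in order (Theorem 1). For constant $\delta$, a second criterion raises the order from $r$ to $r^2$, and further criteria do not change it. As $\delta\to0$, each criterion after the second adds a factor $\log(1/\delta)/\log\log(1/\delta)$. Theorem 2 is the corresponding result for stable solutions. As a corollary we evaluate the $l_1$ formula of [1] in polynomial time for fixed $m,r,\Delta,\delta$. The number of variables is not fixed there, in contrast to the algorithms of [7]. We do not determine the exact dependence of the bounds on $m$ and $\Delta$.

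## 2 Basic definitions and properties

We keep the notation of [1]. Let $m\ge2$, $N_n=\{1,\dots,n\}$, $C=[c_{ij}]$, $D=[d_{ij}]\in\mathbf R^{m\times n}$. The set of solutions
$$X=\{x\in\mathbf Z^n_+:\ Ax=b\},\qquad A\in\mathbf Z^{r\times n},\ b\in\mathbf Z^r,$$
is nonempty and finite; we allow $|X|=1$. Every column of $A$ has $l_1$ norm at most $\Delta$, where $\Delta$ is a positive integer. The criteria to be minimized are
$$f_i(x)=C_ix+D_i\tilde x,\qquad i\in N_m,$$
where $C_i,D_i$ are rows and $\tilde x$ is the indicator vector of $\operatorname{supp}x=\{j:x_j\neq0\}$. Thus $x$ pays $s(x)=|\operatorname{supp}x|$ surcharges in each criterion.

Put $g_i(x,x')=f_i(x')-f_i(x)$ and $g_i^+=\max\{0,g_i\}$. A solution $x'$ dominates $x$ if all $g_i(x,x')\le0$ and at least one inequality is strict. The Pareto set $P^m(C,D)$ consists of the undominated (efficient) solutions.

The norm ($l_1$ or $l_\infty$) of a pair of matrices is the norm of the vector of all their entries. The *stability radius* $\rho^m(x,C,D)$ of an efficient solution is the infimum of the norms of the pairs $(C',D')$ with $x\notin P^m(C+C',D+D')$. For $|X|>1$, the theorem of [1] states that
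$$\rho^m(x,C,D)=\min_{x'\in X\setminus\{x\}}\begin{cases}\displaystyle\sum_{i\in N_m}\frac{g_i^+(x,x')}{\|x-x'\|_\infty}&\text{for } l_1,\\[3mm] \displaystyle\max_{i\in N_m}\frac{g_i(x,x')}{\|x-x'\|_1+\|\tilde x-\tilde x'\|_1}&\text{for } l_\infty.\end{cases}\tag{1}$$
The *relative stability radius* is the infimum of the norms of the pairs $([u_{ij}],[v_{ij}])$ such that $x$ is not efficient for the data $c_{ij}(1+u_{ij})$, $d_{ij}(1+v_{ij})$. As usual, $\inf\emptyset=\infty$. For relative perturbations of vector linear problems see [8].

For $\delta>0$ consider the condition
$$c_{ij}\ge0,\qquad d_{ij}>0,\qquad d_{ij}\ge\delta c_{ij},\qquad i\in N_m,\ j\in N_n.\tag{2}$$
Let $\sigma(m,r,\Delta,\delta)$ be the supremum of $s(x)$ over all efficient solutions of all problems satisfying (2), with arbitrary $n$ and $b$. Let $\sigma^*(m,r,\Delta,\delta)$ be the supremum of $s(x)$ over all efficient solutions of relative stability radius at least $\delta$ in problems with all $c_{ij}>0$, $d_{ij}\ge0$.

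All logarithms are binary. Put
$$L=\log(4+1/\delta),\qquad H=r\log2\Delta,\qquad h=\lceil\log2\Delta\rceil,\qquad\varphi(u)=\frac{u^{m-1}}{(\log u)^{m-2}}.$$
Then $H\le rh\le2H$, and $u\le\varphi(u)\le u^{m-1}$ for $u\ge2$. The letters $K,K_1,K_2,\dots$ denote positive constants depending only on $m$.

A vector $z\in\mathbf Z^n$ is a *move* for $x\in\mathbf Z^n_+$ if $Az=0$, $x+z\ge0$ and $\operatorname{supp}z\subseteq\operatorname{supp}x$. A move is an *$\varepsilon$-reduction* if the set $T=\{j\in\operatorname{supp}x:\ x_j+z_j=0\}$ is nonempty and
$$C_iz\le\varepsilon\max_{j\in T}c_{ij},\qquad i\in N_m.$$

**Property 1.** *Under (2), an efficient solution has no $\varepsilon$-reduction with $\varepsilon\le\delta/2$.*

Indeed, if $j\in T$ attains the maximum for the index $i$, then $g_i(x,x+z)\le\delta c_{ij}/2-d_{ij}<0$.

**Property 2.** *The number of vectors of $\mathbf Z^r$ with $l_1$ norm at most $u$ does not exceed $Q(u)=(6(1+u/r))^r$.*

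As in [5], this number is at most $2^r\binom{r+\lfloor u\rfloor}{r}\le(2e(1+u/r))^r$.

**Property 3.** *An affine subspace of dimension at most $m$ contains at most $2^m$ Boolean vectors.*

This holds because the subspace projects injectively onto some set of at most $m$ coordinates.

## 3 Lemmas

Lemmas 1–5 construct reductions. Like the proof in [3], they obtain moves as differences of two subvectors of $x$ found by the pigeonhole principle. In Lemmas 1–4 all $c_{ij}$ are positive, $\lambda\ge2m$ is an integer and $Y=2^\lambda$. Since $Y\ge16$, we have
$$Q(Y^2\Delta)\le(12Y^2\Delta)^r<Y^{4rh}.\tag{3}$$

The first lemma is a sparse approximation statement of the kind studied in [6].

**Lemma 1.** *Let $x\in\mathbf Z_+^n$, $U\subseteq\operatorname{supp}x$, $1\le|U|\le Y$, and $\mu_i=\max_{j\in U}c_{ij}$. There is a move $z$ supported in $U$ such that $|C_iz|\le Y^{-5}\mu_i$ for all $i$, and $x+z$ has fewer than $W=8rh+20m\lambda$ positive components in $U$.*

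**Proof.** Suppose that $x$ is positive on a set $U'\subseteq U$ with $|U'|=W$. To each Boolean vector $y$ supported in $U'$ assign the signature consisting of $Ay$ and the numbers $\lfloor Y^7C_iy/\mu_i\rfloor$, $i\in N_m$. Each of these numbers takes at most $Y^8+1\le Y^9$ values. Since $W/r\ge8$,
$$\log Q(W\Delta)\le r\bigl(3+h+\log(W/r)\bigr)\le4rh+W/2.$$
So there are at most $2^{W-m\lambda}$ signatures, and more than $2^m$ vectors share one of them. By Property 3, their differences include linearly independent vectors $z^0,\dots,z^m\in\{-1,0,1\}^n$. These satisfy
$$Az^k=0,\qquad|C_iz^k|<Y^{-7}\mu_i.$$

The $m+1$ vectors $Cz^k\in\mathbf R^m$ are linearly dependent. After changing the signs of some $z^k$, we have $\sum_k\alpha_kCz^k=0$ with $\alpha_k\ge0$ not all zero.

Consider a walk that starts at $0$ and adds $z^k$ at each of the times $1/\alpha_k,2/\alpha_k,\dots$, for all $k$ with $\alpha_k>0$. Simultaneous steps are made one after another. Every position of the walk has the form $z=\sum_k\beta_kz^k$, where $|\beta_k-\tau\alpha_k|\le1$ and $\tau$ is the current time. Hence at every position
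$$|C_iz|\le(m+1)Y^{-7}\mu_i\le Y^{-6}\mu_i.$$

The walk is unbounded because $\sum_k\alpha_kz^k\ne0$. Stop it when $|z_j|=x_j$ first holds for some $j\in U'$. A step changes each component by at most one, so both $z$ and $-z$ are moves. One of them makes the $j$-th component vanish.

Apply this move and repeat with the new vector as long as it has at least $W$ positive components in $U$. There are at most $Y$ repetitions, and the sum of the moves is the required vector. This proves Lemma 1.

Lemma 1 does not yet give a reduction, because the variables that vanish may be much cheaper than $\mu_i$. We therefore locate a part of the support on which each criterion either has costs of comparable size or has rapidly decreasing costs. Criteria of the first kind will gain from the saved surcharges, and criteria of the second kind from a separate move.

We treat small and large components separately, with the following parameters.

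| case | components | $t$ | $w$ | $p_t$ |
|---|---|---|---|---|
| small | $1\le x_j\le Y$ | $m-1$ | $\lambda$ | $2(8m+1)\lambda$ |
| large | $x_j\ge Y$ | $m$ | $Y$ | $W$ |

In both cases put
$$q_0=1,\qquad q_k=1+\Bigl\lceil\frac{8m\lambda}{\log w}\Bigr\rceil\quad(1\le k<t),\qquad p_k=(2q_k+1)p_{k+1}\quad(0\le k<t).$$
Then
$$p_0\le K_1\varphi(\lambda)\ \text{ in the small case},\qquad p_0\le K_1(rh+\lambda)\ \text{ in the large case}.\tag{4}$$
Choose an integer $K\ge4$ with $4^{K-m-1}>24KK_1m$, and put $R=Krh$, $\nu=2Rmp_0$.

We claim that there is $K_2\ge2m$ such that $\lambda\ge K_2\log(2rh)$ implies
$$\nu\le Y,\qquad w^R>Q(w\nu\Delta).\tag{5}$$
The first inequality follows from $\nu\le4KK_1m(rh)^2\lambda^{m-1}$ when $K_2$ is large. In the large case the second then follows from (3). In the small case $h\Delta\le4^h\le\lambda^h$, so
$$Q(\lambda\nu\Delta)^{1/r}\le12\lambda\Delta\nu/r\le24KK_1m\lambda^{m+h}<\lambda^{Kh}.$$

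In Lemmas 2–4 we assume (5). We fix $x\in\mathbf Z^n_+$ and a set $S$ of $\nu$ indices on which the components of $x$ are all small or all large.

Partition $S$ into *groups* $G_1,G_2,\dots$ as follows. To form $G_l$, choose for each $i\in N_m$ one index with the greatest $c_{ij}$ in $S\setminus(G_1\cup\dots\cup G_{l-1})$. Different criteria may choose the same index. Then $1\le|G_l|\le m$, so there are at least $2Rp_0$ groups. The numbers
$$\mu_i(l)=\max_{j\in G_l}c_{ij}=\max\{c_{ij}:\ j\in G_l\cup G_{l+1}\cup\cdots\}$$
are nonincreasing in $l$ for every $i$. For a vector $y$ supported in $S$, let $y[l]$ be obtained from $y$ by setting the components in $G_1,\dots,G_{l-1}$ to zero.

An interval $[l,l']$ of group numbers is *flat for $i$* if $\mu_i(l)\le Y^3\mu_i(l')$. Subintervals of a flat interval are flat. The length of an interval is the number of its elements. When speaking of supports, we identify an interval with the union of its groups.

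For $k<t$, cut an interval of length $p_k$ into $2q_k+1$ consecutive pieces of length $p_{k+1}$. The pieces $1,3,\dots,2q_k-1$ are its *layers*, the pieces $2,4,\dots,2q_k$ are its *gaps*, and the last piece is its *tail*. An interval of length $p_t$ has no layers or gaps and is its own tail.

A *block of level $k$*, $0\le k\le t$, is an interval $B$ of length $p_k$ together with a set $I(B)\subseteq N_m$ of $k$ indices such that

- $B$ is flat for every $i\in I(B)$;
- no gap of $B$ is flat for any $i\notin I(B)$.

**Lemma 2.** *Every interval of length $p_0$ contains a block.*

**Proof.** Start with the given interval and $I=\emptyset$. Suppose the current interval has length $p_k$, is flat for all $k$ indices of $I$, and is not a block. Then $k<t$ and some gap is flat for some $i\notin I$. Pass to this gap and to $I\cup\{i\}$. The process stops after at most $t$ steps. This proves Lemma 2.

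By Lemma 2 we can fix $2R$ pairwise disjoint blocks. Below, "block" means one of these. Let $a(B)$ be the first number of $B$, and $e(B)$ the first number of its tail.

**Lemma 3.** *For every block $B$ of level less than $t$, with at most $R-1$ exceptions, there is a move $z$ supported in the union of the layers of all blocks such that*
$$C_iz\le Y^{-5}\mu_i(a(B))\quad(i\in I(B)),\qquad C_iz\le-\mu_i(e(B))\quad(i\notin I(B)).$$

**Proof.** It suffices to show that any $R$ blocks of level less than $t$ include one with this property.

In each layer of these blocks choose an increasing chain of $w$ vectors, indexed by $u=0,\dots,w-1$. In the small case the $u$-th vector is the indicator of the first $u$ groups of the layer. In the large case it is $u$ times the indicator of the first group. All these vectors lie between $0$ and $x$, and their components are at most $w$. A later member of a chain exceeds an earlier one by at least $1$ on a whole group.

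Form all sums $y$ that take one vector from each chain. Assign to $y$ the signature consisting of $Ay$ and the numbers
$$\bigl\lfloor Y^5C_i\,y[a(B)]/\mu_i(a(B))\bigr\rfloor$$
for the $R$ chosen blocks $B$ and all $i\in I(B)$. Since $\|y\|_1\le w\nu\le Y^2$, each of these numbers takes at most $Y^8$ values. A block of level $k$ therefore contributes a factor of at most $Y^{8k}$ to the number of signatures. It contributes the factor $w^{q_k}\ge wY^{8k}$ to the number of sums. By (5), two distinct sums $y,y'$ have the same signature.

Consider the first layer on which they differ, and let $B$ be its block. Name the sums so that $y\le y'$ on this layer. Then $z=y-y'$ is a move that vanishes on all groups preceding the layer. In particular $z=z[a(B)]$, and equality of the signatures gives the required inequality for $i\in I(B)$.

Now let $i\notin I(B)$. On the layer we have $z\le0$, and $z\le-1$ on one of its groups $G_l$. Let $[l',l'']$ be the next gap. The vector $z$ vanishes on it, and $\mu_i(l)\ge\mu_i(l')>Y^3\mu_i(l'')$. Hence
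$$C_iz\le-\mu_i(l)+Y^2\mu_i(l'')\le-\mu_i(l'')\le-\mu_i(e(B)).$$
This proves Lemma 3.

**Lemma 4.** *For every block $B$, with at most $R-1$ exceptions, there is a move $z$ supported in the union of the tails of all blocks such that*

*a) $x+z$ vanishes on some group in the tail of $B$;*

*b) $|C_iz|\le Y^{-5}\mu_i(e(B))$ for all $i\in N_m$;*

*c) if $B$ has level $t$, then $C_iz\le0$ for $i\notin I(B)$.*

**Proof.** In the large case apply Lemma 1 to the tail of $B$. The tail contains at least $W$ groups, so one of them vanishes. Statement c) is empty, since $t=m$.

In the small case take any $R$ blocks, and choose $(8m+1)\lambda$ disjoint pairs of groups in the tail of each. Select one group from every pair, and let $y$ equal $x$ on the selected groups and zero elsewhere. This gives $Y^{(8m+1)R}$ vectors with $\|y\|_1\le Y^2$. Assign to $y$ the signature consisting of $Ay$ and the numbers
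$$\bigl\lfloor Y^5C_i\,y[e(B)]/\mu_i(e(B))\bigr\rfloor$$
for the $R$ chosen blocks and all $i\in N_m$. By (3), the number of signatures is at most $Q(Y^2\Delta)Y^{8mR}<Y^{(8m+1)R}$.

Let $y\ne y'$ have the same signature, and let $B$ be the first block on which they differ. Put $z=y-y'$. Both $z$ and $-z$ are moves, and both satisfy b), because $z=z[e(B)]$. In some pair in the tail of $B$, the vector $z$ equals $x$ on one group and $-x$ on the other. So both moves satisfy a). If $B$ has level $t=m-1$, only one index lies outside $I(B)$, and one of the two moves satisfies c).

Thus any $R$ blocks include one with the required move. This proves Lemma 4.

**Lemma 5.** *Let all $c_{ij}\ge0$, and let $\lambda\ge K_2\log(2rh)$ be an integer. Put $K_3=2KK_1m$. A vector $x\in\mathbf Z^n_+$ has a $2^{-\lambda}$-reduction in each of the following cases:*

*a) at least $K_3rh\,\varphi(\lambda)$ of its components lie in $[1,2^\lambda]$;*

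*b) at least $K_3rh(rh+\lambda)$ of its components are not less than $2^\lambda$.*

**Proof.** First let all $c_{ij}>0$. By (4), a set $S$ of $\nu$ small or $\nu$ large components exists. Among the $2R$ blocks there is a block $B$ that is an exception in neither Lemma 3 nor Lemma 4.

Let $z'$ be the move from Lemma 3, or $z'=0$ if $B$ has level $t$. Let $z''$ be the move from Lemma 4. Layers and tails are disjoint, so $z=z'+z''$ is a move, and $x+z$ vanishes on a group $G_l$ of $B$. Hence $\max_{j\in T}c_{ij}\ge\mu_i(l)$ for all $i$.

For $i\in I(B)$, flatness gives
$$C_iz\le2Y^{-5}\mu_i(a(B))\le2Y^{-2}\mu_i(l)\le Y^{-1}\mu_i(l).$$
For $i\notin I(B)$ we have $C_iz\le0$. This follows from Lemma 4 c) if the level is $t$, and from $C_iz\le(Y^{-5}-1)\mu_i(e(B))$ otherwise. So $z$ is a $Y^{-1}$-reduction.

For nonnegative costs, apply this result to the costs $c_{ij}+\gamma$ and let $\gamma\to0+$. Since $X$ is nonempty and finite, the system $Az=0$, $z\ge0$ has only the zero solution, so $x$ has finitely many moves. One of them serves for a sequence of values of $\gamma$ tending to zero, and it is a reduction in the limit. This proves Lemma 5.

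The next two lemmas give the lower bounds. In their proofs $\gamma>0$ is chosen last. Since $X$ is finite and does not depend on $\gamma$, the terms $O(\gamma)$ are uniform over $X$.

**Lemma 6.** *For every $k\ge1$ and $\delta>0$ there is a $k\times k$ transportation problem with $m$ criteria, positive $C$ and $D=\delta C$ that has an efficient solution with $s(x)=k^2$.*

**Proof.** Put $x_{uv}=(k+1)^{k-u}$ for $u,v\in N_k$. Let $X$ consist of the nonnegative integer matrices with the same row and column sums as $x$. Choose $\xi_1,\dots,\xi_k\in(0,1)$ linearly independent over $\mathbf Q$. The variable $x_{uv}$ has cost $\gamma^u(1+\xi_v)$ in the first criterion and $\gamma^u(1-\xi_v)$ in the others.

Let $x'\in X\setminus\{x\}$, and let $u$ be the first row in which $x'$ differs from $x$. In each column, the entries of $x'$ in rows $u,\dots,k$ add up to at least $(k+1)^{k-u}$. All entries of $x'$ below row $u$ add up to
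$$\sum_{u'>u}k(k+1)^{k-u'}=(k+1)^{k-u}-1.$$
So the whole row $u$ of $x'$ is positive, and no surcharge is saved in it. Its sum is unchanged, and therefore
$$g_1(x,x')=\gamma^u(\xi+O(\gamma)),\qquad g_2(x,x')=\gamma^u(-\xi+O(\gamma)),$$
where $\xi=\sum_v\xi_v(x'_{uv}-x_{uv})\ne0$. For small $\gamma$ one of these two numbers is positive. This proves Lemma 6.

**Lemma 7.** *For every $r\ge1$ and $\delta>0$ there are a set $X$ with $\Delta=1$, a positive matrix $C$ and a solution $x$ with $s(x)\ge r\varphi(L)/K_4$ that have the following property. For every $x'\in X\setminus\{x\}$, the vector $z=x'-x$ satisfies*
$$C_iz>\delta\sum_jc_{ij}|z_j|\quad\text{for some }i\in N_m.\tag{6}$$

**Proof.** If $L$ is bounded by a constant depending on $m$, take the identity matrix $A$ and $b=(1,\dots,1)^T$. So let $L$ be large, and put
$$k=\Bigl\lfloor\frac L{2m\log L}\Bigr\rfloor,\qquad k'=\lfloor L/2\rfloor,\qquad M=k^{m-2}k'.$$
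Then $M\ge\varphi(L)/K_4$ and $2M\le L^m$. Since $\delta\le2^{1-L}$, for large $L$ we have
$$\theta:=\min\{2^{-k'},(2M)^{-k}/2\}\ge2^{-L/2-1}>6M\delta.\tag{7}$$

Index the variables by tuples $j=(v_0,\dots,v_{m-1})$, where $v_0\in N_r$, $v_1,\dots,v_{m-2}\in N_k$ and $v_{m-1}\in N_{k'}$. The $r$ equations say that the variables with a given $v_0$ add up to $M$. Let $x=(1,\dots,1)^T$, so that $s(x)=rM$.

For $1\le i\le m-1$, let $\pi_i(j)$ be the position of $(v_0,\dots,v_{i-1})$ in the lexicographic order of such tuples. Put $\pi_m=\pi_{m-1}$ and
$$c_{ij}=\gamma^{\pi_i(j)}\cdot\begin{cases}2-(2M)^{-v_i},&i\le m-2,\\ 2+2^{-v_{m-1}},&i=m-1,\\ 2-2^{-v_{m-1}},&i=m.\end{cases}$$

Let $j^*=(v_0^*,\dots,v^*_{m-1})$ be the lexicographically first index with $z_{j^*}\ne0$. Put $E_i=\{j:\pi_i(j)=\pi_i(j^*)\}$ and $Z_i=\sum_{j\in E_i}z_j$. The equations give $Z_1=0$ and $\sum_{j\in E_1}|z_j|\le2M$. Since $z_j=0$ whenever $\pi_i(j)<\pi_i(j^*)$,
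$$C_iz=\gamma^{\pi_i(j^*)}(\theta_i+O(\gamma)),\qquad\sum_jc_{ij}|z_j|\le\gamma^{\pi_i(j^*)}(6M+O(\gamma)),$$
where $\theta_i=\gamma^{-\pi_i(j^*)}\sum_{j\in E_i}c_{ij}z_j$ does not depend on $\gamma$. By (7), it suffices to find $i$ with $\theta_i\ge\theta$.

1. The case $Z_{m-1}\ge0$. The numbers $\theta_{m-1}$ and $\theta_m$ equal $2Z_{m-1}\pm\xi$, where $\xi=\sum_{j\in E_{m-1}}2^{-v_{m-1}}z_j$. If $Z_{m-1}>0$, one of them is at least $2$. Let $Z_{m-1}=0$. If also $\xi=0$, the components of $x'$ in $E_{m-1}$ represent $2^{k'}-1$ as a sum of $k'$ powers of two with a repeated term. Merging equal terms would give a binary expansion of $2^{k'}-1$ with fewer than $k'$ ones, which is impossible. So $|\xi|\ge2^{-k'}$, and one of $\theta_{m-1},\theta_m$ is at least $\theta$.

2. The case $Z_{m-1}<0$. There is $i\le m-2$ with $Z_i\ge0>Z_{i+1}$. Within $E_i$, the vector $z$ vanishes where $v_i<v_i^*$, and the indices with $v_i=v_i^*$ form $E_{i+1}$. The positive components of $z$ in $E_i$ add up to at most $M$. Hence
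$$\theta_i\ge2Z_i-Z_{i+1}(2M)^{-v_i^*}-M(2M)^{-v_i^*-1}\ge(2M)^{-v_i^*}/2\ge\theta.$$

This proves Lemma 7.

## 4 Bounds on the number of surcharges of an efficient solution

**Theorem 1.** *For every $m\ge2$ there is $\kappa=\kappa(m)>0$ such that for all $r\ge1$, $\Delta\ge1$ and $\delta>0$*
$$\sigma(m,r,\Delta,\delta)\le\kappa H\bigl(H+\varphi(L)\bigr).$$
*If $\Delta\ge2$, then also*
$$\sigma(m,r,\Delta,\delta)\ge\kappa^{-1}r\bigl(r+\varphi(L)\bigr).$$
*In particular, for fixed $m\ge2$ and $\Delta\ge2$,*
$$\sigma(m,r,\Delta,\delta)=\Theta\Bigl(r^2+r\,\frac{L^{m-1}}{(\log L)^{m-2}}\Bigr).$$

**Proof.** 1. The upper bound. Put
$$\lambda=\lceil L\rceil+\lceil K_2\log(2rh)\rceil.\tag{8}$$
Then $2^{-\lambda}\le\delta/2$. By Property 1 and Lemma 5, every efficient solution satisfies
$$s(x)<K_3rh\bigl(\varphi(\lambda)+rh+\lambda\bigr)\le K_3rh\bigl(2\varphi(\lambda)+rh\bigr).$$
If $L\ge\log(2rh)$, then $L\le\lambda\le(K_2+2)L$, so $\varphi(\lambda)\le(K_2+2)^{m-1}\varphi(L)$. Otherwise $\lambda\le(K_2+2)\log(2rh)$, so $\varphi(\lambda)\le\lambda^{m-1}\le K_5rh$. It remains to use $rh\le2H$.

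2. The lower bound. Take the data of Lemma 7 and $D=\delta C$. Since $|\tilde x'_j-\tilde x_j|\le|z_j|$, inequality (6) gives $g_i(x,x')>0$. So $x$ is efficient, and $\sigma\ge r\varphi(L)/K_4$. This settles the case $r=1$.

For $r\ge2$ apply also Lemma 6 with $k=\lfloor r/2\rfloor$, adding a zero row if $r$ is odd. The columns of a transportation matrix have norm $2$, so $\sigma\ge k^2\ge r^2/9$. The average of the two bounds has the required form. This proves Theorem 1.

Both lower bounds use totally unimodular matrices. The next theorem shows that, for small $\delta$, stability has the same effect as surcharges, except that the term $r^2$ disappears.

**Theorem 2.** *For every $m\ge2$ there is $\kappa=\kappa(m)>0$ such that for all $r\ge1$, $\Delta\ge1$ and $0<\delta\le1/H$, in each of the metrics $l_1$ and $l_\infty$,*
$$\kappa^{-1}r\,\varphi(L)\le\sigma^*(m,r,\Delta,\delta)\le\kappa H\varphi(L).$$

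**Proof.** The relative radius in $l_1$ is not less than the relative radius in $l_\infty$. So it suffices to prove the upper bound for $l_1$ and the lower bound for $l_\infty$.

1. The $l_1$ metric. Define $\lambda$ by (8). Since $\delta\le1/H$, we have $\log(2rh)\le L+2\le2L$. Hence $L+2m\le\lambda\le(2K_2+2)L$, which gives
$$2m\,2^{-\lambda}<\delta,\qquad\varphi(\lambda)\le(2K_2+2)^{m-1}\varphi(L).$$

Suppose $s(x)\ge K_3rh\varphi(\lambda)$. By Lemma 5 a), the Boolean vector $\tilde x$ has a $2^{-\lambda}$-reduction $z$. Then $x'=x+z\in X$ and $\operatorname{supp}x'\subseteq\operatorname{supp}x$. For each $i$ there is an index $j(i)$ with $z_{j(i)}=-1$ and $C_iz\le2^{-\lambda}c_{i,j(i)}$.

Multiply each of the $m$ costs $c_{i,j(i)}$ by $1+2^{1-\lambda}$. In the perturbed problem $g_i(x,x')\le-2^{-\lambda}c_{i,j(i)}<0$ for all $i$. So the relative radius of $x$ is at most $2m\,2^{-\lambda}<\delta$. Consequently $\sigma^*\le K_3rh\varphi(\lambda)\le\kappa H\varphi(L)$.

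2. The $l_\infty$ metric. Take the data of Lemma 7 and $D=0$. A relative perturbation of norm less than $\delta$ changes $C_iz$ by at most $\delta\sum_jc_{ij}|z_j|$. By (6), the solution $x$ remains efficient. This proves Theorem 2.

## 5 Corollaries

**Corollary 1.** *Fix $m\ge2$, $r$ and $\Delta$, and consider problems with positive costs and nonnegative surcharges. In either metric, the supremum of the relative stability radii of efficient solutions with at least $s$ positive components is*
$$2^{-\Theta\left(s^{1/(m-1)}(\log s)^{(m-2)/(m-1)}\right)},\qquad s\to\infty.$$

Indeed, if $L=\alpha s^{1/(m-1)}(\log s)^{(m-2)/(m-1)}$, then $\varphi(L)\sim\alpha^{m-1}(m-1)^{m-2}s$. Apply the upper bound of Theorem 2 with a small constant $\alpha$ and the lower bound with a large one.

Formula (1) involves all feasible solutions. In the $l_1$ metric, Theorem 1 allows us to keep only those with small support.

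**Corollary 2.** *Fix $m,r,\Delta,\delta$. For problems with rational data satisfying (2), one can decide in polynomial time whether a given $x\in X$ is efficient. If it is, and $|X|>1$, one can compute $\rho^m(x,C,D)$ in the $l_1$ metric in polynomial time.*

**Proof.** Write $\sigma=\sigma(m,r,\Delta,\delta)$. We use Lenstra's theorem [9]: solvability of a rational system of linear inequalities in a fixed number of integer variables is decidable in polynomial time.

If $x$ is dominated, it is dominated by an efficient $x'$, and $s(x')\le\sigma$. There are polynomially many supports of this size. For a prescribed support the functions $g_i(x,x')$ are affine in $x'$, so Lenstra's theorem applies.

By (1), the radius is the minimum of
$$\sum_{i\in N_m}g_i^+(x,x')\big/|x'_q-x_q|\tag{9}$$
over all $q\in N_n$ and $x'\in X$ with $x'_q\ne x_q$. Fix $q$ and $x'_q$. The other variables form a problem satisfying (2), with the same $r$ and $\Delta$. Replacing them by an efficient solution of that problem which is no worse in any criterion does not increase (9). So the minimum is attained with $s(x')\le\sigma+1$.

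Prescribe the support, the index $q$ and the sign of $x'_q-x_q$. The condition that (9) is at most a given $\varepsilon\ge0$ then consists of the $2^m$ linear inequalities
$$\sum_{i\in I}g_i(x,x')\le\varepsilon|x'_q-x_q|,\qquad I\subseteq N_m.$$
Hence the inequality $\rho^m(x,C,D)\le\varepsilon$ can be tested in polynomial time. The polyhedron defining $X$ is bounded, so the radius is a rational number of polynomial length, and binary search finds it exactly. This proves Corollary 2.

## 6 Examples

In all examples $m=2$.

**Example 1.** The smallest nontrivial instance of the effect in Lemma 6 is the transportation problem with row sums $6,2$ and column sums $4,4$. Written row by row, its solutions are
$$x^1=(3,3,1,1)^T,\qquad x^2=(4,2,0,2)^T,\qquad x^3=(2,4,2,0)^T.$$
For
$$C=D=\begin{bmatrix}3&1&1&1\\1&3&1&1\end{bmatrix}$$
we get $f(x^1)=(20,20)$, $f(x^2)=(21,17)$ and $f(x^3)=(17,21)$. So $x^1$ is efficient, although it pays all four surcharges and is the midpoint of two solutions that pay three.

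**Example 2.** We show that Theorem 1 needs nonnegative costs, and needs the inequality $d_{ij}\ge\delta c_{ij}$ in both criteria. Take the equation $x_1+\dots+x_n=n$, the solution $x=(1,\dots,1)^T$ and a small $\gamma>0$. Consider two sets of data.

*Variant 1.* $c_{1j}=\gamma^j$, $c_{2j}=-\gamma^j$, $d_{ij}=|c_{ij}|/2$.

*Variant 2.* $c_{1j}=d_{1j}=\gamma^j$, $c_{2j}=2-(2n)^{-j}$, $d_{2j}=\gamma$.

Let $j$ be the first index with $x'_j\ne1$. If $x'_j\ge2$, then $g_1\ge\gamma^j(1+O(\gamma))>0$ in both variants. If $x'_j=0$, then $g_2=\gamma^j(1/2+O(\gamma))>0$ in the first variant, and $g_2\ge(2n)^{-j}/2-n\gamma>0$ in the second. So $x$ is efficient, while $s(x)=n$ is arbitrary.

**Example 3.** In contrast to Corollary 2, *computing the stability radius in the $l_\infty$ metric is NP-hard under (2), already for $r=\Delta=1$ and $\delta=1/4$.*

Given positive integers $a_1,\dots,a_p,\beta$, it is NP-complete to decide whether $\sum_ja_jy_j=\beta$ has a solution in $\mathbf Z^p_+$ [10, Chapter 18]. We may assume $a_j\le\beta$ and $\beta\ge3$. Put $a_{p+1}=0$ and take the equation $x_0+x_1+\dots+x_{p+1}=\beta$. Let all $d_{ij}=1$, $c_{i0}=1$, and $c_{ij}=3+\eta_{ij}$ for $j\ge1$, where
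$$\eta_{1j}=\frac{2\beta+a_j-1}{\beta^2},\qquad\eta_{2j}=\frac{2\beta-a_j+1}{\beta^2}.$$
Since $0<\eta_{ij}\le1$, condition (2) holds with $\delta=1/4$.

Let $x=(\beta,0,\dots,0)^T$ and $x'\in X\setminus\{x\}$. Denote by $u$ the sum of $x'_1,\dots,x'_{p+1}$, and by $v$ the number of positive terms in this sum. Put $\chi=1$ if $x'_0=0$ and $\chi=0$ otherwise. Then
$$g_i(x,x')=2u+v-\chi+\sum_{j\ge1}\eta_{ij}x'_j>0,\qquad\|x-x'\|_1+\|\tilde x-\tilde x'\|_1=2u+v+\chi.$$
So $x$ is efficient. By (1), its $l_\infty$ radius is at most $1$ if and only if some $x'\ne x$ satisfies $\sum_{j\ge1}\eta_{ij}x'_j\le2\chi$ for $i=1,2$. These two inequalities hold exactly when $x'_0=0$ and $\sum_{j\ge1}a_jx'_j=\beta$. Every solution $y$ of the given equation has $\sum_jy_j\le\beta$, and so it extends to such an $x'$ by the choice of $x'_{p+1}$. Hence the radius is at most $1$ if and only if the given equation is solvable.

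## References

[1] Emelichev V. A., Karelkina O. V., Kuzmin K. G. *Measure of stability of a Pareto optimal solution to a vector integer programming problem with fixed surcharges in the $l_1$ and $l_\infty$ metrics*, Computer Science Journal of Moldova, 2005, vol. 13, no. 2(38).

[2] Hirsch W. M., Dantzig G. B. *The fixed charge problem*, Naval Research Logistics Quarterly, 1968, vol. 15, pp. 413–424.

[3] Eisenbrand F., Shmonin G. *Carathéodory bounds for integer cones*, Operations Research Letters, 2006, vol. 34, no. 5, pp. 564–568.

[4] Aliev I., De Loera J. A., Eisenbrand F., Oertel T., Weismantel R. *The support of integer optimal solutions*, SIAM Journal on Optimization, 2018, vol. 28; arXiv:1712.08923.

[5] Berndt S., Brinkop H., Jansen K., Mnich M., Stamm T. *New support size bounds for integer programming, applied to makespan minimization on uniformly related machines*, 2023, arXiv:2305.08432.

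[6] Kuhlmann S., Oertel T., Weismantel R. *Sparse approximation in lattices and semigroups*, 2024, arXiv:2410.23990.

[7] De Loera J. A., Hemmecke R., Köppe M. *Pareto optima of multicriteria integer linear programs*, INFORMS Journal on Computing, 2009, vol. 21, no. 1, pp. 39–48.

[8] Libura M., Nikulin Y. *Stability and accuracy functions in multicriteria linear combinatorial optimization problems*, Annals of Operations Research, 2006, vol. 147, pp. 255–267.

[9] Lenstra H. W., Jr. *Integer programming with a fixed number of variables*, Mathematics of Operations Research, 1983, vol. 8, no. 4, pp. 538–548.

[10] Schrijver A. *Theory of Linear and Integer Programming*, Chichester, Wiley, 1986.
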